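# A Study of the Exact Size of Hard ReLU Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Basu, Mianjy and Mukherjee built a continuum of "hard" functions for ReLU nets by composing zigzags with the support function of a zonotope. For a fixed zonotope and a fixed number and width of zigzags, all members have the same pattern of affine pieces. We ask whether they are equally hard to represent exactly. They are not: their size depends on the arithmetic of their slopes. The results fall into three groups.

- **A characterization for two hidden layers.** For a fixed planar zonotope $Z$ and *every* piecewise linear profile $H$, we determine the two-hidden-layer size of $H\circ\gamma_Z$ up to a constant factor. It is the least cost of a batch code for the slope jumps of $H$.
- **Primes and locally decodable codes.** The interpolants of $t^2$, $\log(1+t)$ and $\sqrt t$ at $0,\dots,N$, composed with the planar $\ell_1$ norm, have identical pieces. Their sizes are $\Theta(\sqrt N)$, $\Theta(N/\log N)$ and $\Theta(N)$. For another family, finding the size is equivalent to a problem about locally decodable codes.
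- **The exponent at every depth.** With $L\ge2$ hidden layers, almost every member of the continuum with $N$ oscillations has size $\Theta(N^{1/(L-1)})$. The known lower bound was $\Omega(N^{1/L})$. For $L\ge3$, and for $L=2$ in the plane, every exponent between these two is attained.

## 1 Introduction

The standard proof that depth helps a ReLU net counts affine pieces. A net of size $s$ with $L$ hidden layers has at most $(2s/L)^L$ pieces along a line, while a composition of $k$ zigzags of width $w$ has $N=w^k$. Telgarsky (2016) used this to separate depths. Arora et al. (2018), in work that also appears in the thesis of Mukherjee (2021), replaced his sawtooth by a continuum of zigzag compositions. They carried it to $\mathbb R^n$ by composing with the support function of a zonotope.

Their construction spends one layer on the zonotope. With $L$ hidden layers it therefore has size about $N^{1/(L-1)}$, whereas their lower bound is about $N^{1/L}$. Both bounds are the same for every member of the continuum. This suggests a question that we have not seen asked:

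> Are all members of the continuum equally hard? If not, which property of a member determines its size?

Our answer comes from the *creases* of the zonotope, the sets where its support function is not differentiable. The amount by which the target bends across a crease varies as one moves along it. With two hidden layers, each second-layer gate can alter this amount by only one fixed real number, up to sign, and only once between consecutive first-layer hyperplanes. The gate thus behaves like a server that stores one number and answers one request per round. We show that in the plane this is the only constraint, up to a constant factor.

### 1.1 Notation and definitions

Write $\sigma(t)=\max\{0,t\}$. A net with $L$ hidden layers computes $T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1$, where the $T_i$ are affine maps with arbitrary real coefficients. Its *size* is its number of ReLU gates. Let $S_L(f)$ be the least size of such a net that equals $f$ everywhere. "PWL" means continuous and piecewise linear with finitely many pieces.

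**Definition 1 (Zonotopes).** The zonotope $Z=\sum_{i=1}^m[-\mathbf b^i,\mathbf b^i]\subset\mathbb R^n$ has support function $\gamma_Z(\mathbf x)=\sum_i|\langle\mathbf b^i,\mathbf x\rangle|$. We always assume that $\mathbf b^1,\mathbf b^2$ are linearly independent.

**Definition 2 (Profiles).** A *profile* is a nonzero PWL function $H:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. It has a unique expression
$$H(t)=\sum_{l=1}^N\Delta_l\,\sigma(t-t_l),\qquad 0\le t_1<\dots<t_N,\quad \Delta_l\neq0 .$$
The $t_l$ are its *breakpoints* and the $\Delta_l$ its *jumps*. We write $\operatorname{rank}(H)$ for the dimension of the $\mathbb Q$-span of the jumps, or equivalently of the slopes.

**Definition 3 (Batch cost).** An *$(r,q)$-scheme* for $H$ consists of

- stored reals $c_1,\dots,c_r$, with repetitions allowed,
- a partition of $\{1,\dots,N\}$ into $q$ intervals, called *batches*, and
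- expressions $\Delta_l=\sum_j\epsilon_{lj}c_j$ with $\epsilon_{lj}\in\{-1,0,1\}$,

such that within each batch, each $j$ has $\epsilon_{lj}\ne0$ for at most one $l$. Let $\operatorname{batch}(H)$ be the least value of $r+q$.

This is a version of the batch codes of Ishai et al. (2004) for one fixed sequence of requests. It does not involve the positions $t_l$. Every scheme has $rq\ge N$ and $r\ge\operatorname{rank}(H)$, and one may always store all the jumps. Hence
$$\max\{2\sqrt N,\ \operatorname{rank}(H)\}\le\operatorname{batch}(H)\le N+1.\tag{1}$$

**Definition 4 (The continuum of Arora et al.).** Let $w\ge2$ and $0=a_0<a_1<\dots<a_w=1$. The *zigzag* $h_a$ vanishes on $(-\infty,0]$, satisfies $h_a(a_j)=j\bmod 2$, is affine on each $[a_{j-1},a_j]$, and continues its last piece to $+\infty$. For $\mathbf a=(a^1,\dots,a^k)$ put
$$H_{\mathbf a}=h_{a^k}\circ\dots\circ h_{a^1},\qquad f_{\mathbf a,Z}=H_{\mathbf a}\circ\gamma_Z .$$

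The original definition uses an interval $[0,M]$, but rescaling to $M=1$ changes no size. The profile $H_{\mathbf a}$ maps each of $w^k$ subintervals of $[0,1]$ affinely onto $[0,1]$. It is affine on $[1,\infty)$, because each zigzag maps this ray affinely onto itself ($w$ odd) or onto $(-\infty,0]$ ($w$ even). So it has at most $w^k+1$ breakpoints.

## 2 Statement and discussion of the results

### 2.1 A characterization of size for two hidden layers

**Theorem 2.1 (Main theorem).** *Let $H$ be any profile and let $Z\subset\mathbb R^n$ have $m$ generators.*

1. *In every dimension, $S_2(H\circ\gamma_Z)\ge\frac13\operatorname{batch}(H)$.*
2. *If $n=2$, then $S_2(H\circ\gamma_Z)\le24m\operatorname{batch}(H)$.*

Thus in the plane, moving the breakpoints while keeping the sequence of jumps changes the size by at most a factor $72m$. Changing the jumps can matter much more.

**Corollary 2.2 (Same pieces, different sizes).** *For $\varphi$ with $\varphi(0)=0$, let $H_\varphi$ be the profile that interpolates $\varphi$ linearly at $0,1,\dots,N$ and is constant afterwards. On $\mathbb R^2$,*
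$$S_2\big(H_\varphi(|x_1|+|x_2|)\big)=\begin{cases}\Theta(\sqrt N)&\text{for }\varphi(t)=t^2,\\ \Theta(N/\log N)&\text{for }\varphi(t)=\log(1+t),\\ \Theta(N)&\text{for }\varphi(t)=\sqrt t.\end{cases}$$

The lower bound in (1) is tight in these examples. In general it is not. Let $P(R,B)$ be the least length of a list of vectors in $\mathbb Q^R$ such that each unit vector can be obtained as a signed sum from each of $B$ disjoint sublists, its *recovery sets*. These are the PIR codes of Fazeli, Vardy and Yaakobi (2015), taken over $\mathbb Q$ with decoding coefficients $\pm1$.

**Corollary 2.3 (Small nets are codes).** *Fix a planar $Z$. Let $\xi_1,\dots,\xi_R$ be linearly independent over $\mathbb Q$. Suppose the jumps of $H$ are $D$ copies of $\xi_1$, then $D$ copies of $\xi_2$, and so on. With $N=RD$,*
$$S_2(H\circ\gamma_Z)=\Theta\Big(\min_{B\ge1}\big(P(R,B)+N/B\big)\Big).$$
*For $R=D$ this is $\Omega\big(\sqrt{N\log N/\log\log N}\big)$ and $O(N^{0.685})$. The same jumps in the order $\xi_1,\dots,\xi_R,\xi_1,\dots,\xi_R,\dots$ then give size $\Theta(\sqrt N)$.*

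**Remark.** For this family, counting pieces is tight exactly when there is a code of dimension $R$ and length $O(\sqrt N)$ with $\Omega(\sqrt N)$ recovery sets per unit vector. Half of these sets have bounded size, so this is a constant-query locally decodable code. For $R=D$, storing only copies of the $\xi_i$ costs $\Omega(N^{3/4})$, so coding saves a power of $N$.

### 2.2 The continuum is not uniformly hard

**Theorem 2.4 (Almost every member pays a whole layer for the zonotope).** *For all $k\ge1$ and $w\ge2$ there is a nonzero polynomial $Q_{k,w}$ with the following property. If $Q_{k,w}(\mathbf a)\ne0$, then for every $Z$ and every $2\le L\le k+1$,*
$$\frac L4\,w^{k/(L-1)}\ \le\ S_L(f_{\mathbf a,Z})\ \le\ 2m+(L-1)\big(w^{\lceil k/(L-1)\rceil}+1\big).$$

Call such $\mathbf a$ *generic*. The generic parameters form an open dense set of full measure. When $L-1$ divides $k$, the bounds agree up to an absolute constant and the term $2m$.

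**Theorem 2.5 (Easier members).** *Fix $Z$, $w$ and $L$, with either $L\ge3$ or $L=n=2$. The following hold with constants depending only on $Z,w,L$.*

1. *If all coordinates of $\mathbf a$ are multiples of $2^{-b}$, then $S_L(f_{\mathbf a,Z})=O\big((bk\,w^k)^{1/L}\big)$.*
2. *If $a^1=\dots=a^k$, then $S_L(f_{\mathbf a,Z})=O\big((k^{w-1}w^k)^{1/L}\big)$.*
3. *If the first $j$ zigzags are equally spaced and the last $k-j$ are generic, where $0\le j\le k$, then*
$$S_L(f_{\mathbf a,Z})=\Theta\big(\max\{w^{k/L},\,w^{(k-j)/(L-1)}\}\big).$$

**Remark.** By part 3, every exponent of $N=w^k$ in $[1/L,\,1/(L-1)]$ occurs. Generic members with rational parameters exist, but by part 1 dyadic ones need exponentially many bits in $k$.

### 2.3 Comparison to earlier results

*First*, for fixed $Z$ the lower bound of Arora et al. (2018) has exponent $1/L$, and we know of no later improvement for these functions. Theorem 2.5(3) shows that, in its range, an argument that sees only the pattern of pieces cannot do better. Our use of creases extends the observation of Mukherjee and Basu (2017) that one hidden layer cannot represent $\max\{0,x_1,x_2\}$.

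*Second*, dimension over $\mathbb Q$ is a known lower-bound tool (Shoup and Smolensky, 1997). Krishnan and Mossel (2026) applied it to the values of a ReLU net on the Boolean cube, and theirs is the closest earlier argument to Section 3. Expanding values or gradients over paths costs one factor of width per hidden layer, which again gives the exponent $1/L$. We expand the bend across a crease instead, which saves one factor. By Corollary 2.3, rank and piece counts together still do not determine size.

*Third*, two hidden layers represent every PWL function (Brunck et al., 2026), and in the plane $O(p)$ gates suffice for $p$ pieces (Zanotti, 2025). Safran (2026) separates adjacent depths exponentially in growing dimension, by forcing first-layer hyperplanes through many points in general position. The corners of our planar functions lie on only $m$ lines. We are not aware of an earlier function-by-function characterization of two-hidden-layer size for a comparable class, or of a link to coding.

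The idea of letting one second-layer gate create a breakpoint in each of many intervals comes from univariate constructions such as that of Daubechies et al. (2022). The new step is to do this exactly across a crease (Lemma 4.2).

**Roadmap.** Section 3 proves the lower bounds. Sections 4 and 5 give the constructions. The two corollaries are proved in the appendix.

## 3 Lower bounds from a crease (Proofs of Theorems 2.1(1) and 2.4)

Choose $\mathbf d\perp\mathbf b^1$ with $\gamma_Z(\mathbf d)=1$. This is possible because $\mathbf b^2$ is not parallel to $\mathbf b^1$. Let $\mathbf e$ be the positive multiple of $\mathbf b^1$ for which
$$\sum_{i:\ \langle\mathbf b^i,\mathbf d\rangle=0}|\langle\mathbf b^i,\mathbf e\rangle|=\tfrac12 .$$
For a PWL function $\phi$ and $t>0$, define
$$\partial_\pm\phi(t)=\lim_{\varepsilon\downarrow0}\frac{\phi(t\mathbf d\pm\varepsilon\mathbf e)-\phi(t\mathbf d)}{\varepsilon},\qquad \mathcal K\phi=\partial_+\phi+\partial_-\phi .$$
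The operator $\mathcal K$ is linear and vanishes on affine functions. For small $\varepsilon>0$ we have $\gamma_Z(t\mathbf d\pm\varepsilon\mathbf e)=t\pm\mu\varepsilon+\varepsilon/2$ with a constant $\mu$. Therefore, away from the breakpoints of $H$,
$$\mathcal K(H\circ\gamma_Z)(t)=H'(t).\tag{2}$$

Now take a net for $H\circ\gamma_Z$ with widths $s_1,\dots,s_L\ge1$, size $s$ and weight matrices $W_1,\dots,W_{L+1}$. Let $z^\ell$ be the vector of inputs to the gates of layer $\ell$, and let $z^{L+1}$ be the output.

**Lemma 3.1.** *There are successively finer families $\mathcal J_0=\{(0,\infty)\},\mathcal J_1,\dots,\mathcal J_L$ of disjoint open intervals, each covering all but finitely many points of $(0,\infty)$, with these properties.*

1. *$|\mathcal J_\ell|\le\prod_{i\le\ell}(s_i+1)$.*
2. *On each interval of $\mathcal J_\ell$, the map $t\mapsto z^{\ell+1}(t\mathbf d)$ is affine and $\partial_\pm z^{\ell+1}$ are constant.*
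3. *On the intervals of $\mathcal J_L$,*
$$H'(t)=\sum_{\ell=1}^LW_{L+1}D_L(t)W_L\cdots D_{\ell+1}(t)W_{\ell+1}\,\nu_\ell(t).\tag{3}$$
*Here $D_\ell(t)$ is diagonal with entries $\mathbf 1[z^\ell_j(t\mathbf d)>0]$, and the vector $\nu_\ell$ is constant on each interval of $\mathcal J_{\ell-1}$. The last summand is $W_{L+1}\nu_L$.*

*Proof.* Properties 1 and 2 hold for $\ell=0$. Given $J\in\mathcal J_{\ell-1}$, cut it at the zeros of those coordinates of $z^\ell(t\mathbf d)$ that do not vanish identically on $J$. There are at most $s_\ell$ cuts. The resulting intervals form $\mathcal J_\ell$.

On each new interval, a coordinate $z$ of $z^\ell$ is positive, or negative, or zero on the whole of $J$. In these three cases $\partial_\pm\sigma(z)$ equals $\partial_\pm z$, $0$ and $\sigma(\partial_\pm z)$ respectively. This gives property 2. It also gives
$$\mathcal Kz^{\ell+1}=W_{\ell+1}\big(D_\ell\,\mathcal Kz^\ell+\nu_\ell\big),$$
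where the entry of $\nu_\ell$ is $\sigma(\partial_+z)+\sigma(\partial_-z)$ in the third case and $0$ otherwise. That entry depends only on $J$. Unrolling from $\mathcal Kz^1=0$ and using (2) gives (3). ∎

Properties 1 and 2 contain the usual counting bound: $H$ has at most $(2s/L)^L$ pieces on $(0,\infty)$.

*Proof of Theorem 2.1(1).* Let $L=2$. The vector $\nu_1$ is constant, so the numbers $c_j=(W_3)_j(W_2\nu_1)_j$, $j\le s_2$, do not depend on $t$. On each $J\in\mathcal J_1$, apart from finitely many points, (3) reads
$$H'(t)=\sum_{j=1}^{s_2}c_j\,\mathbf 1[z_j^2(t\mathbf d)>0]+\text{const}_J .$$
Each $z_j^2(t\mathbf d)$ is affine on $J$, so each indicator changes at most once there. Hence the jumps of $H$ inside $J$ are signed sums of the $c_j$ over pairwise disjoint index sets.

Store all the $c_j$. Also store each jump located at the left endpoint of some $J\in\mathcal J_1$. For each $J$, make one batch from the jumps inside $J$ or at its left endpoint, and discard empty batches. This scheme has
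$$r+q\le(s_2+s_1+1)+(s_1+1)\le3s.\qquad∎$$

**Lemma 3.2.** *For $L\ge2$ there is a list of at most $(4s/L)^{L-1}$ reals such that every slope of $H$ is the sum of a sublist. In particular,*
$$S_L(H\circ\gamma_Z)\ge\tfrac L4\operatorname{rank}(H)^{1/(L-1)}.$$

*Proof.* Expand the $\ell$-th summand of (3) over the choices of one gate in each of the layers $\ell+1,\dots,L$. For a given interval of $\mathcal J_{\ell-1}$, each choice contributes a fixed real number multiplied by $0$ or $1$. The number of these reals is at most
$$\sum_{\ell=1}^L\ \prod_{i<\ell}(s_i+1)\prod_{i>\ell}s_i=\prod_i(s_i+1)-\prod_is_i .$$
The right side is the sum of the elementary symmetric polynomials in the $s_i$ of degree less than $L$. By Maclaurin's inequality, followed by $s\ge L$ and $L\le2^{L-1}$, it is at most
$$(1+s/L)^L-(s/L)^L\le L(1+s/L)^{L-1}\le(4s/L)^{L-1}.\qquad∎$$

*Proof of Theorem 2.4.* Put $N=w^k$ and $\delta^i_j=a^i_j-a^i_{j-1}$. The slopes of $H_{\mathbf a}$ on $[0,1]$ are
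$$\lambda_{\mathbf j}(\mathbf a)=\prod_{i=1}^k\frac{(-1)^{j_i-1}}{\delta^i_{j_i}},\qquad \mathbf j\in\{1,\dots,w\}^k .$$
The functions $1/\delta_1,\dots,1/\delta_w$ on the open simplex are linearly independent, since any one can tend to infinity while the others stay bounded. Products of independent families in separate variables are independent. So the $N$ functions $\lambda_{\mathbf j}$ are linearly independent.

For each of the finitely many $N\times(N-1)$ matrices with entries in $\{0,1\}$, choose a nonzero vector $y$ in its left kernel. Clearing denominators in $\sum_{\mathbf j}y_{\mathbf j}\lambda_{\mathbf j}(\mathbf a)$ gives a nonzero polynomial. Let $Q_{k,w}$ be the product of these polynomials.

If the $\lambda_{\mathbf j}(\mathbf a)$ are sublist sums of fewer than $N$ reals, then their vector lies in the column space of one of these matrices, and so $Q_{k,w}(\mathbf a)=0$. For generic $\mathbf a$, Lemma 3.2 therefore gives $N\le(4s/L)^{L-1}$.

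For the upper bound, compute $\gamma_Z$ with $2m$ gates in the first layer. Split the zigzags into $L-1$ nonempty consecutive groups of at most $\lceil k/(L-1)\rceil$. Compute each group's composition in one layer, with one gate per breakpoint. ∎

**Remark.** An explicit member satisfying the same bounds has $w=2$ and $a^i_1=1/\sqrt{p_i}$, where $p_i$ is the $i$-th prime. The two slopes of the $i$-th zigzag span $\mathbb Q(\sqrt{p_i})$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940), so the rank is $2^k$.

## 4 Building a net from a scheme (Proof of Theorem 2.1(2))

Fix an $(r,q)$-scheme for $H$. Let $\alpha_i\le\beta_i$ be the first and last breakpoints of batch $i$. Call $\theta\in\mathbb R^q$ *admissible* if $0\le\theta_i\le\beta_i-\alpha_i$ for all $i$, and put
$$F_\theta(t)=\sum_{i=1}^q\big[\sigma(t-\alpha_i-\theta_i)-\sigma(t-\alpha_i)\big].$$
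For $j\le r$ and $\epsilon=\pm1$, set $\theta_i^{j,\epsilon}=t_l-\alpha_i$ if some $l$ in batch $i$ has $\epsilon_{lj}=\epsilon$, and set $\theta_i^{j,\epsilon}=0$ otherwise. Such an $l$ is unique by Definition 3. If $\bar\Delta_i$ is the sum of the jumps in batch $i$, then
$$H(t)=\sum_{j,\epsilon}\epsilon\,c_jF_{\theta^{j,\epsilon}}(t)+\sum_i\bar\Delta_i\,\sigma(t-\alpha_i).\tag{4}$$
We will realize each $F_\theta$ with a bounded number of second-layer gates per crease, over a first layer that does not depend on $\theta$.

Choose $\eta>0$ so that the intervals $I_i=[\alpha_i-5\eta,\beta_i+5\eta]$ are disjoint. Let $g$ be the bounded PWL function that equals $t-\alpha_i$ on each $I_i$, is affine between consecutive intervals, and is constant on the two remaining rays. Let $A_i,B_i,C_i$ be ramps that equal $0$ on the left and $1$ on the right, and rise linearly on
$$[\alpha_i-2\eta,\alpha_i-\eta],\qquad[\beta_i+\eta,\beta_i+2\eta],\qquad[\beta_i+2\eta,\beta_i+3\eta]$$
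respectively. For admissible $\theta$ put
$$A=\sum_i\theta_iA_i,\qquad B=\sum_i\theta_iB_i,\qquad C=\sum_i\theta_iC_i.$$
Each of $g,A,B,C$ is a constant plus a linear combination of the functions $\sigma(t-\tau)$, where $\tau$ ranges over a set $\mathcal T$ of $7q$ knots independent of $\theta$.

**Lemma 4.1.** *For admissible $\theta$, all real $t$ and all $|\varepsilon|\le\eta$,*
$$\sigma\big(g(t)+\varepsilon-A(t)+C(t)\big)-\sigma\big(g(t)+\varepsilon\big)=F_\theta(t+\varepsilon)+C(t).$$

*Proof.* For $t\notin I_i$ we have $A_i(t)=C_i(t)$, and the terms with index $i$ on the right sum to zero. So both sides vanish if $t$ lies in no $I_i$. For $t\in I_i$, put $y=t+\varepsilon-\alpha_i$. The claim becomes
$$\sigma\big(y-\theta_iA_i(t)+\theta_iC_i(t)\big)=\sigma(y-\theta_i)+\theta_iC_i(t).$$
If $t\le\alpha_i-\eta$, then $y\le0$ and $C_i=0$, so both sides vanish. If $\alpha_i-\eta\le t\le\beta_i+\eta$, then $A_i=1$ and $C_i=0$. If $t\ge\beta_i+\eta$, then $A_i=1$ and $y\ge\theta_i$. The identity holds in each case. ∎

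The next lemma cuts $F_\theta(x)-F_\theta(y)$ off along the line $x=y$. A steep penalty does this except in a thin strip, and two further gates cancel the error in the strip exactly.

Let $v=x-y$, and fix $K$ with $K\eta\ge\sup|g|+\sum_i(\beta_i-\alpha_i)$. Define
$$\begin{aligned}
z_1^0&=g(x)-K\sigma(-v), & z_1&=z_1^0-A(x)+C(x),\\
z_2^0&=g(y)-(K+1)\sigma(-v), & z_2&=z_2^0-A(y)+C(y),\\
z_3^0&=g(y)+(K+1)v, & z_3&=z_3^0-B(y)+C(x),\\
z_4^0&=z_3^0, & z_4&=z_4^0-B(y)+C(y).
\end{aligned}$$

**Lemma 4.2 (Six gates cross a crease).** *For admissible $\theta$ and all $(x,y)\in\mathbb R^2$,*
$$F_\theta(\max\{x,y\})-F_\theta(y)=\sigma(z_1)-\sigma(z_2)-\sigma(z_3)+\sigma(z_4)-\sigma(z_1^0)+\sigma(z_2^0).$$

*Proof.* Put $E_l=\sigma(z_l)-\sigma(z_l^0)$. The right side is $E_1-E_2-E_3+E_4$. Note that $|z_l-z_l^0|\le\sum_i\theta_i$.

**Case 1: $v\ge0$.** Lemma 4.1 gives $E_1=F_\theta(x)+C(x)$ and $E_2=F_\theta(y)+C(y)$.

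We claim that $E_l=z_l-z_l^0$ for $l=3,4$. If $v\ge\eta$, then $z_l,z_l^0\ge0$ by the choice of $K$. If $0\le v\le\eta$, then $z_l=z_l^0$ unless $y\in[\beta_i+\eta,\beta_i+3\eta]$ for some $i$. In that event $z_l^0\ge g(y)\ge\theta_i$ and $z_l\ge z_l^0-\theta_i\ge0$. This proves the claim.

Hence $E_3-E_4=C(x)-C(y)$, and the right side equals $F_\theta(x)-F_\theta(y)$.

**Case 2: $v\le-\eta$.** All the $z_l$ and $z_l^0$ are nonpositive by the choice of $K$. Both sides vanish.

**Case 3: $-\eta\le v\le0$.** The left side vanishes. The ramps with index $i$ contribute nothing to any $z_l-z_l^0$ unless $y\in[\alpha_i-2\eta,\beta_i+4\eta]$. If there is no such $i$, every $E_l$ is zero. Otherwise $i$ is unique, $x,y\in I_i$, and
$$z_1^0=z_2^0=z_3^0=z_4^0=y-\alpha_i+(K+1)v .$$

- If $y\le\alpha_i$, then $z_l\le z_l^0\le0$ for all $l$, so every $E_l$ is zero.
- If $\alpha_i\le y\le\beta_i+2\eta$, then $A_i(x)=A_i(y)=1$ and $C_i(x)=C_i(y)=0$. So $z_1=z_2$ and $z_3=z_4$.
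- If $y\ge\beta_i+2\eta$, then $A_i(x)=A_i(y)=B_i(y)=1$. So $z_1=z_3$ and $z_2=z_4$.

In each event $E_1-E_2-E_3+E_4=0$. ∎

*Proof of Theorem 2.1(2).* The zonotope is a convex polygon with $V\le2m$ vertices. Let $\ell_1,\dots,\ell_V$ be the linear forms given by the vertices in cyclic order, with $\ell_{V+1}=\ell_1$. At any point, the cyclic sequence of their values decreases weakly from its maximum $\gamma_Z$ to its minimum $-\gamma_Z$, and then increases weakly. Since $H(-\gamma_Z)=0$, telescoping over the decreasing steps gives
$$H\circ\gamma_Z=\sum_{j=1}^V\big[H(\max\{\ell_j,\ell_{j+1}\})-H(\ell_{j+1})\big].$$

Expand each bracket by (4) and apply Lemma 4.2 with $(x,y)=(\ell_j,\ell_{j+1})$. For each $j$, the first layer contains the $7q+4$ gates
$$\sigma(\ell_j-\tau)\ \ (\tau\in\mathcal T),\qquad\sigma(\pm\ell_j),\qquad\sigma\big(\pm(\ell_j-\ell_{j+1})\big).$$
For each $j$, the second layer contains

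- four gates for each of the $2r$ vectors $\theta$,
- the two shared gates $\sigma(z_1^0)$ and $\sigma(z_2^0)$, and
- the $2q$ gates $\sigma(y+\sigma(v)-\alpha_i)$ and $\sigma(y-\alpha_i)$.

The size is at most $V(8r+9q+6)\le24m(r+q)$. ∎

## 5 The easier members of the continuum (Proof of Theorem 2.5)

When a third layer is available, it can join the pieces of $\gamma_Z$ in any dimension while also computing the next group of zigzags.

**Lemma 5.1.** *Let $Z\subset\mathbb R^n$ have $V$ vertices, and let $F$ be a profile with values in $[0,1]$. There are two hidden layers, of total size $O(m+V\operatorname{batch}(F))$, over which every function $\sigma(F\circ\gamma_Z-\tau)$ with $\tau\ge0$ is a linear combination of $2V$ third-layer gates.*

*Proof.* Use the setup of Section 4 for an optimal scheme for $F$. Let $\ell_1,\dots,\ell_V$ be the vertex forms and put $\varepsilon_j=\gamma_Z-\ell_j\ge0$. The first layer consists of the gates $\sigma(\pm\langle\mathbf b^i,\mathbf x\rangle)$ and $\sigma(\ell_j-\tau')$ for $\tau'\in\mathcal T$. Their span contains $\gamma_Z$ and every $\ell_j$.

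Apply (4) and Lemma 4.1 with $t=\ell_j$ and $\varepsilon=\varepsilon_j$, noting that $C=\sigma(C)$. This gives a linear combination $G_j$ of $O(r+q)$ second-layer gates that equals $F\circ\gamma_Z$ wherever $\varepsilon_j\le\eta$.

Add the second-layer gates $u_j=\sigma(1-\varepsilon_j/\eta)$. Put $U_0=0$ and $U_j=u_1+\dots+u_j$. At every point some $\varepsilon_j$ is zero, so $U_V\ge1$. We claim that
$$\sigma(F\circ\gamma_Z-\tau)=\sum_{j=1}^V\big[\sigma(G_j-\tau-U_{j-1})-\sigma(G_j-\tau-U_j)\big].$$
Where $u_j=0$, the $j$-th bracket is zero whatever the value of $G_j$. Where $u_j>0$, we have $G_j=F\circ\gamma_Z$. So every $G_j$ may be replaced by $F\circ\gamma_Z$. The sum then telescopes, and its last term vanishes because $U_V\ge1$. ∎

For $0\le i\le k$ let
$$\Phi_i(t)=(h_{a^i}\circ\dots\circ h_{a^1})(\min\{\sigma(t),1\}).$$
This is a profile with values in $[0,1]$ and at most $w^i+1$ breakpoints.

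**Lemma 5.2.** *In the setting of Theorem 2.5, let $\kappa\ge0$ be an integer and put $i=\max\{0,k-(L-2)\kappa\}$. Then*
$$S_L(f_{\mathbf a,Z})=O\big(\operatorname{batch}(\Phi_i)+w^\kappa\big).$$

*Proof.* Since $H_{\mathbf a}$ is affine on $[1,\infty)$, there is a constant $\lambda$ with
$$H_{\mathbf a}(t)=(h_{a^k}\circ\dots\circ h_{a^{i+1}}\circ\Phi_i)(t)+\lambda\,\sigma(t-1).$$
The last term, composed with $\gamma_Z$, costs at most $2m+L$ gates. If $L=n=2$, then $i=k$ and Theorem 2.1(2) finishes the proof.

If $L\ge3$, split the last $k-i$ zigzags into $L-2$ consecutive, possibly empty, groups of at most $\kappa$. On $[0,1]$, each group's composition is a linear combination of at most $w^\kappa$ functions $\sigma(t-\tau)$ with $\tau\ge0$. Compute the first group in layer 3 by Lemma 5.1 with $F=\Phi_i$. Compute each remaining group in one further layer. ∎

**Lemma 5.3.** *Suppose a profile $F$ has $N$ breakpoints, and each of its slopes is a signed sum of a sublist of one list of $R$ reals. Then $\operatorname{batch}(F)\le6\sqrt{RN}$.*

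*Proof.* If $R>N$, use (1). Otherwise take batches of length at most $B=\lceil\sqrt{N/R}\rceil$ and store $2B$ copies of the list. Each jump is a difference of two slopes, so two copies serve one jump. The cost is at most $2BR+\lceil N/B\rceil\le6\sqrt{RN}$. ∎

*Proof of Theorem 2.5.* **Parts 1 and 2.** Suppose every $\Phi_i$ satisfies the hypothesis of Lemma 5.3 with the same number $R$. Put $X=(Rw^k)^{1/L}$ and apply Lemma 5.2 with $\kappa=\lceil\log_wX\rceil$. Either $i=0$, or $w^i\le w^k/X^{L-2}=X^2/R$. In both cases $\operatorname{batch}(\Phi_i)=O(X)$, so $S_L=O(X)$.

In part 1, the numbers $2^b\delta^l_j$ are integers in $[1,2^b]$. Let $\Pi$ be the product of those with $l\le i$. Every slope of $\Phi_i$ is $2^{bi}/\Pi$ times an integer of absolute value at most $2^{bwk}$. Binary expansion gives $R=bwk+1$.

In part 2, the nonzero slopes of $\Phi_i$ are monomials of degree $i$ in $w$ fixed numbers. So $R=(k+1)^{w-1}$ suffices.

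**Part 3.** Counting pieces gives $S_L=\Omega(w^{k/L})$. The slopes of $H_{\mathbf a}$ include $w^j$ times each slope on $[0,1]$ of the composition of the last $k-j$ zigzags. By genericity these are not sublist sums of fewer than $w^{k-j}$ reals. Lemma 3.2 then gives $S_L=\Omega(w^{(k-j)/(L-1)})$.

For the upper bound, let $\kappa=\lceil\max\{k/L,\,(k-j)/(L-1)\}\rceil$ and take $i$ as in Lemma 5.2. Put $i'=\max\{0,k-(L-1)\kappa\}$. Then $i'\le\min\{j,\kappa\}$ and $0\le i-i'\le\kappa$. So $\Phi_i=G\circ\Phi_{i'}$, where $G$ is a composition of at most $\kappa$ zigzags.

The first $i'$ zigzags are equally spaced. Hence $\Phi_{i'}$ has $w^{i'}\le w^\kappa$ pieces in $[0,1]$, all of slope $\pm w^{i'}$. Inside each piece, the jumps of $\Phi_i$ are $w^{i'}$ times the jumps of $G$ in $(0,1)$, each occurring once. Store these numbers, together with the jumps at the endpoints of the pieces, and use one batch per piece. This gives $\operatorname{batch}(\Phi_i)=O(w^\kappa)$, and Lemma 5.2 completes the proof. ∎

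## 6 Conclusion

The continuum of zonotope hard functions is not uniformly hard. Almost every member pays a full layer for the zonotope, while members with enough additive relations among their slopes avoid that cost. With two hidden layers in the plane, the size is a batch-coding cost up to a constant factor.

All of these results concern exact representation, and we claim no new hardness of approximation. We leave two questions open.

1. Does the upper bound in Theorem 2.1 hold for $n\ge3$, with a constant depending on $Z$?
2. What is the true exponent in Corollary 2.3 when $R=D$? By that corollary, this is purely a question about codes over $\mathbb Q$.

## Appendix

### A Three interpolants (Proof of Corollary 2.2)

Each profile has exactly the breakpoints $0,\dots,N$. By Theorem 2.1 it suffices to estimate $\operatorname{batch}(H_\varphi)$. The rank of $H_\varphi$ is the dimension of the $\mathbb Q$-span of $\varphi(1),\dots,\varphi(N)$.

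For $t^2$, all jumps except the first and last equal $2$. Store those two jumps and $\lceil\sqrt N\rceil$ copies of $2$. The cost is $O(\sqrt N)$, which matches (1).

For $\sqrt t$, Besicovitch's theorem shows that the rank is at least the number of squarefree integers up to $N$. This is at least $N/4$, so (1) gives $\Theta(N)$.

For $\log(1+t)$, unique factorization shows that the rank is the number $\pi(N+1)$ of primes up to $N+1$. By Chebyshev's bounds this is $\Theta(N/\log N)$.

For a matching scheme, take $N$ large and use batches of length at most $B=\lfloor N^{1/4}\rfloor$. The interior jumps are $\log(l+2)-2\log(l+1)+\log l$. The end jumps are $\log2$ and $\log N-\log(N+1)$. So a batch involves the logarithms of at most $B+2\le\sqrt{N+1}$ consecutive integers in $[1,N+1]$, each at most four times.

A prime $p>\sqrt{N+1}$ divides at most one of these integers, and only to the first power. Four copies of $\log p$ therefore suffice. For each smaller prime, $4B\lceil\log_2(N+1)\rceil$ copies suffice. The total cost is $4\pi(N+1)+O(N^{3/4}\log N)$. ∎

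### B Runs of independent jumps (Proof of Corollary 2.3)

Put $\Lambda=\min_B(P(R,B)+N/B)$. We show that $\Lambda/4\le\operatorname{batch}(H)\le2\Lambda$. The first assertion then follows from Theorem 2.1.

**From a code to a scheme.** Store the inner products of the code vectors with $(\xi_1,\dots,\xi_R)$. Cut each run of equal jumps into $\lceil D/B\rceil$ batches of length at most $B$. The cost is at most $P(R,B)+N/B+R$, and $R\le P(R,B)$.

**From a scheme to a code.** Take a scheme of cost $s=r+q$, and note that $r\ge R$. Cutting its batches at the boundaries between runs leaves at most $s$ intervals. So at least $\lceil R/2\rceil$ runs consist of at most $2s/R$ intervals. Each such run contains an interval of length at least $B=\lceil N/(2s)\rceil$, which supplies $B$ disjoint signed sums equal to its $\xi_i$.

Apply to the stored numbers a $\mathbb Q$-linear map sending $\lceil R/2\rceil$ of these $\xi_i$ to the unit vectors of $\mathbb Q^{\lceil R/2\rceil}$. Two copies of the resulting code give $P(R,B)\le2r$. Hence $\Lambda\le2r+2s\le4s$.

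Now let $R=D$, so that $N=R^2$.

**Upper bound.** We use the subcube code of Ishai et al. (2004). The list $e_1,e_2,e_1+e_2$ shows that $P(2,2)\le3$. Its $d$-th tensor power, with products of recovery sets, shows that $P(2^d,2^d)\le3^d$. Take $d=\lfloor\log_3R\rfloor$ and $\lceil R/2^d\rceil$ copies. Then $P(R,2^d)\le2R^2/2^d$, and so
$$\Lambda\le 3R^2/2^d=O(R^{2-\log_32})=O(N^{0.685}).$$

**Lower bound.** We use the sampling argument of Katz and Trevisan (2000). Write $\Lambda=KR$, where $K\ge1$. We may assume $K<\sqrt R/2$. An optimal code has length at most $KR$ and has $B\ge R/K>2\sqrt R$. For each unit vector, at least $B/2$ recovery sets have size at most $2K^2$.

Keep each code vector independently with probability
$$\rho=(2/B)^{1/(2K^2)}\le R^{-1/(4K^2)}.$$
Each small recovery set survives with probability at least $2/B$, and disjoint sets survive independently. So each unit vector lies in the span of the kept vectors with probability at least $1-1/e>1/2$. Taking expectations gives $\rho KR\ge R/2$. Hence $4K^2\ln(2K)\ge\ln R$, and $K=\Omega\big(\sqrt{\log R/\log\log R}\big)$.

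Finally, for the reordered sequence, store $\xi_1,\dots,\xi_R$ and use one batch per period. The cost is $2\sqrt N$, which matches (1). ∎

## Bibliography

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee (2018). Understanding deep neural networks with rectified linear units. *ICLR*. arXiv:1611.01491.
- A. S. Besicovitch (1940). On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff (2026). Two ReLU layers is all you need. arXiv:2610.28587.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova (2022). Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55.
- A. Fazeli, A. Vardy and E. Yaakobi (2015). Codes for distributed PIR with low storage overhead. *ISIT*.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai (2004). Batch codes and their applications. *STOC*.
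- J. Katz and L. Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- N. Krishnan and E. Mossel (2026). Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.
- A. Mukherjee (2021). *A Study of the Mathematics of Deep Learning*. PhD thesis, Johns Hopkins University. arXiv:2104.14033.
- A. Mukherjee and A. Basu (2017). Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.
- I. Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- V. Shoup and R. Smolensky (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- L. Zanotti (2025). Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001.
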